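\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\shvar}{\texttt{SHVar}\xspace}
\newcommand{\shadavar}{\texttt{SHAdaVar}\xspace}

\title{A Short Analysis of Variance-Adaptive Sequential Halving,\\ with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the error bounds of \citet{lalitha23} for two fixed-budget best-arm identification algorithms: \shvar, which knows the reward variances, and \shadavar, which learns them. Their main theorem, on \shadavar, is false as stated. We give a two-armed Gaussian bandit where it promises an error probability of $\exp[-\Omega(n)]$ at budget $n$, while the true one is at least $\exp[-O(\log^2 n)]$. We prove that the stated bound, with all of its constants, does hold whenever it is at least $4Kn\delta$, where $K$ is the number of arms and $\delta$ is the confidence parameter of the algorithm. The same short argument proves both bounds for \shvar in full, with better constants. One pigeonhole step replaces three allocation lemmas, and one Chernoff bound replaces the confidence intervals on the variances.
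\end{abstract}

\section{Introduction}
\label{sec:introduction}

In \emph{fixed-budget best-arm identification (BAI)}, an agent spends $n$ observations on $K$ arms and then names the arm that it believes to have the highest mean. Sequential halving \citep{karnin13} does this in $\log_2 K$ stages, each of which discards half of the arms. \citet{lalitha23} adapted it to unequal reward variances by giving more observations to noisier arms. Their algorithm \shvar uses the true variances and \shadavar uses optimistic estimates of them.

Their main result (Theorem 5 in the arXiv version) concerns \shadavar with Gaussian rewards. Let $\Delta_{\min}$ be the gap between the two highest means and $\sigma_{\max}^2$ be the largest variance. The theorem assumes that
\begin{align}
  \delta < 1/(Kn)\,, \qquad n \geq K \log_2 K \,(4 \log(Kn/\delta) + 1)\,,
  \label{eq:assumptions}
\end{align}
and asserts that the probability of a mistake is at most
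\begin{align}
  B(\alpha) = 2 \log_2 K \exp\left[-\alpha \frac{(n - K \log K) \Delta_{\min}^2}{4 \sigma_{\max}^2 K \log_2 K}\right],
  \qquad
  \alpha = \frac{1 - z}{1 + z + z^2/2}\,,
  \qquad
  z = 2 \sqrt{\frac{\log(Kn/\delta)}{n/K - 2}}\,.
  \label{eq:claimed}
\end{align}

We do not prove this assertion in its entirety, because it is not true. If the first few rewards of the best arm are low and nearly equal, \shadavar concludes that the arm is almost noiseless and does not return to it. This is unlikely, but it can be far more likely than \eqref{eq:claimed} allows.

We make three contributions:
\begin{itemize}
  \item Under \eqref{eq:assumptions}, we bound the mistake probability of \shadavar by $\max\{B(\alpha), 4Kn\delta\}$ (Theorem~\ref{thm:shadavar}). The floor $4Kn\delta$ is the only change to the original statement.
  \item We show that some floor is necessary, already for two arms with equal variances (Theorem~\ref{thm:counterexample}).
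  \item We recover both bounds of \citet{lalitha23} for \shvar, with no floor and a smaller leading factor (Theorems~\ref{thm:shvar} and~\ref{thm:shvar2}). For large $K$ and $n$, the exponent of the second bound nearly doubles.
\end{itemize}
All three upper bounds follow from one argument, which needs only textbook facts about Gaussian samples.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:algorithms} recalls the algorithms and proves three properties of their allocations. The upper bounds are in Section~\ref{sec:analysis} and the counterexample is in Section~\ref{sec:counterexample}. Section~\ref{sec:related} compares our proof to earlier ones, and Section~\ref{sec:conclusions} lists what remains open.

\section{Setting}
\label{sec:setting}

The arms are $\cA = \{1, \dots, K\}$. Arm $i$ has independent rewards with distribution $\cN(\mu_i, \sigma_i^2)$, where $\sigma_i > 0$ and $\mu_1 > \mu_2 \geq \dots \geq \mu_K$. Thus $\Delta_{\min} = \mu_1 - \mu_2$. The agent returns arm $\hat{I}$, and its \emph{mistake probability} is $\mathbb{P}(\hat{I} \neq 1)$. Logarithms without a base are natural. Reading $K \log K$ in base $2$ would only weaken \eqref{eq:claimed}.

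As in the analysis of \citet{lalitha23}, the number of stages $m = \log_2 K \geq 1$ and the per-stage budget $n_s = n/m$ are integers. We write
\begin{align*}
  b = n_s / K\,, \qquad q = \lfloor b \rfloor\,, \qquad \ell = \log(1/\delta)\,,
\end{align*}
where $\delta \in (0, 1)$. We assume that $q \geq 1$, since otherwise some arm has no mean estimate.

\section{Algorithms}
\label{sec:algorithms}

Both algorithms start from $\cA_1 = \cA$. Stage $s$ distributes $n_s$ pulls among the $k = K/2^{s-1}$ arms in $\cA_s$. Arm $i$ receives $N_i$ of them, and $\hat{\mu}_i$ is the average of these $N_i$ rewards. The $k/2$ arms with the highest averages form $\cA_{s+1}$, and $\hat{I}$ is the only arm in $\cA_{m+1}$.

No observations are shared between stages, so we study one stage conditioned on the earlier ones. We draw its rewards in advance: the $t$-th pull of arm $i$ returns $Y_{i,t}$. In each round, the algorithm pulls the arm with the highest \emph{index} $U_i(N)/N$, where $N$ is the current number of pulls of arm $i$ and $U_i(N)$ stands in for its variance. An unpulled arm has an infinite index. Ties are broken by a fixed rule that uses only arm labels and pull counts.

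\begin{lemma}
\label{lem:quota}
Give each arm $j \in \cA_s$ a positive integer \emph{quota} $r_j$, with $\sum_j r_j \leq n_s$. If $N_i < r_i$, then there are an arm $j \neq i$ and a count $N \leq N_i$ such that
\begin{align*}
  U_i(N)/N \leq U_j(r_j)/r_j\,.
\end{align*}
\end{lemma}
\begin{proof}
The pulls add up to $n_s$, so some arm $j$ exceeds its quota. Compare the indices of arms $i$ and $j$ in the round where this happens.
\end{proof}

\subsection{Known Heterogeneous Reward Variances}

\shvar takes $U_i(N) = \sigma_i^2$. For any quotas as in Lemma~\ref{lem:quota} and any $i \in \cA_s$, we get
\begin{align}
  \frac{\sigma_i^2}{N_i} \leq \max_{j \in \cA_s} \frac{\sigma_j^2}{r_j}\,.
  \label{eq:known}
\end{align}
This is immediate if $N_i \geq r_i$ and follows from the lemma otherwise.

\subsection{Unknown Heterogeneous Reward Variances}

Let $\hat{\sigma}_i^2(N)$ be the unbiased sample variance of $Y_{i,1}, \dots, Y_{i,N}$. \shadavar takes
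\begin{align*}
  U_i(N) = \frac{\hat{\sigma}_i^2(N)}{1 - 2\sqrt{\ell/(N-1)}} \qquad \text{for } N > 4\ell + 1\,.
\end{align*}
It opens each stage by pulling the arms in turn until all denominators are positive. We express this by setting $U_i(N) = \infty$ for $N \leq 4\ell + 1$. Then the opening pulls also maximize the index, and Lemma~\ref{lem:quota} applies.

The counts $N_i$ now depend on the rewards. For Gaussian rewards this does no harm, by a classical observation \citep{stein45,carpentier15}.

\begin{lemma}
\label{lem:independence}
In both algorithms, conditioned on $(N_i)_{i \in \cA_s}$, the estimates $\hat{\mu}_i$ are independent and $\hat{\mu}_i \sim \cN(\mu_i, \sigma_i^2/N_i)$.
\end{lemma}
\begin{proof}
Fix positive integers $r_i$ that sum to $n_s$. The event $\{N_i = r_i \text{ for all } i\}$ says that the stage ends without a request for any $Y_{i, r_i + 1}$. So it is determined by the first $r_i$ rewards of each arm $i$. Adding a constant to all rewards of one arm changes no index. Hence the event depends on these samples only through their deviations from their sample means. For independent Gaussian samples, the deviations are jointly independent of the sample means.
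\end{proof}

Lemma~\ref{lem:quota} compares two variance estimates, so only their ratio needs to be controlled. For $q > 4\ell + 1$, let
\begin{align}
  \theta = \max\left\{\frac{1}{2}, \ h\left(2\sqrt{\frac{\ell}{q-1}}\right)\right\},
  \qquad \text{where } h(t) = \frac{1-t}{1+t}\,.
  \label{eq:theta}
\end{align}

\begin{lemma}
\label{lem:ratio}
Fix arms $i \neq j$ and integers $r \geq q > 4\ell + 1$ and $N \in (4\ell + 1, \theta r)$. Then
\begin{align*}
  \prob{\frac{U_i(N)}{\sigma_i^2} \leq \theta \, \frac{U_j(r)}{\sigma_j^2}} \leq \delta\,.
\end{align*}
\end{lemma}
\begin{proof}
Put $a = N - 1$, $d = r - 1$, $x = 2\sqrt{\ell/a}$, and $y = 2\sqrt{\ell/d}$. Then $y \leq x < 1$ and $\delta = e^{-a x^2/4}$. The variables $V = \hat{\sigma}_i^2(N)/\sigma_i^2 \sim \chi^2_a/a$ and $W = \hat{\sigma}_j^2(r)/\sigma_j^2 \sim \chi^2_d/d$ are independent, and the event in the lemma is
\begin{align*}
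  \frac{V}{W} \leq \rho\,, \qquad \text{where } \rho = \theta \, \frac{1-x}{1-y}\,.
\end{align*}
Recall that $\mathbb{E}[\exp(t \chi^2_a)] = (1 - 2t)^{-a/2}$ for $t < 1/2$. So for any $u \in (0,1)$ and $w \geq au/d$,
\begin{align}
  \prob{\frac{V}{W} \leq \frac{1-u}{1+w}}
  & \leq \E{\exp\left(\frac{au}{2}\left(\frac{W}{1+w} - \frac{V}{1-u}\right)\right)} \notag \\
  & = (1-u)^{a/2} \left(1 - \frac{au}{d(1+w)}\right)^{-d/2}
  \leq \left[(1-u)(1+w)^{u/w}\right]^{a/2}.
  \label{eq:chernoff}
\end{align}
The last step is Bernoulli's inequality $1 - \gamma p \geq (1-p)^\gamma$, with $\gamma = au/(dw) \leq 1$ and $p = w/(1+w)$.

If $\theta > 1/2$, then $\theta \leq h(y)$ and thus $\rho \leq (1-x)/(1+y)$. Take $u = x$ and $w = y$, which is allowed because $ax/d = y^2/x \leq y$. Then \eqref{eq:chernoff} is at most $[(1-x) e^x]^{a/2} \leq e^{-a x^2/4}$.

If $\theta = 1/2$, take $u = w = x/\sqrt{2}$. Since $N < r/2$, we have $d \geq 2a$ and thus $y \leq u$. Therefore
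\begin{align*}
  \rho \leq \frac{1 - \sqrt{2} u}{2(1-u)} \leq \frac{1-u}{1+u}\,.
\end{align*}
The second inequality says that $(2+\sqrt{2}) u^2 - (5 - \sqrt{2}) u + 1 \geq 0$, and this quadratic has discriminant $19 - 14\sqrt{2} < 0$. Now \eqref{eq:chernoff} gives $(1-u^2)^{a/2} \leq e^{-a x^2/4}$.
\end{proof}

\section{Analysis}
\label{sec:analysis}

The three bounds below correspond to Theorems 3, 4, and 5 of \citet{lalitha23}. In each proof, we choose quotas and deduce that all $\sigma_i^2/N_i$ are at most some $v$. Lemma~\ref{lem:halving} in Appendix~\ref{app:shvar} then turns $v$ into a bound on the probability that the stage eliminates the best arm.

\subsection{Error Bound of \shvar}

The first bound keeps the integrality assumption of the original.

\begin{theorem}
\label{thm:shvar}
Suppose that $\lambda_{s,i} = n_s \sigma_i^2 / \sum_{j \in \cA_s} \sigma_j^2$ is an integer for every stage $s$ and arm $i \in \cA_s$. Then \shvar satisfies
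\begin{align*}
  \prob{\hat{I} \neq 1} \leq \frac{3}{2} \log_2 K \exp\left[-\frac{n \Delta_{\min}^2}{4 \log_2 K \sum_{j \in \cA} \sigma_j^2}\right].
\end{align*}
\end{theorem}
\begin{proof}
The quotas are $\lambda_{s,i}$. See Appendix~\ref{app:shvar}.
\end{proof}

This is the original bound with $3/2$ in place of $2$.

\subsection{Alternative Error Bound of \shvar}

Equal quotas remove the assumption on $\lambda_{s,i}$.

\begin{theorem}
\label{thm:shvar2}
With the function $B$ defined in \eqref{eq:claimed}, \shvar satisfies
\begin{align*}
  \prob{\hat{I} \neq 1} \leq \frac{3}{2} \log_2 K \exp\left[-\frac{K q \Delta_{\min}^2}{2 (K+2) \sigma_{\max}^2}\right] \leq \frac{3}{4} B(1)\,.
\end{align*}
\end{theorem}
\begin{proof}
The quotas are $Kq/k$. See Appendix~\ref{app:shvar2}.
\end{proof}

The original bound is $B(1)$. Up to rounding, our exponent is larger by a factor of $2K/(K+2)$.

\subsection{Error Bound of \shadavar}

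Learning the variances costs a factor of $\theta$ in the exponent, and an additive term.

\begin{theorem}
\label{thm:shadavar}
If $q > 4\ell + 1$, then with $\theta$ defined in \eqref{eq:theta}, \shadavar satisfies
\begin{align}
  \prob{\hat{I} \neq 1} \leq \frac{3}{2} \log_2 K \exp\left[-\theta \, \frac{K q \Delta_{\min}^2}{2 (K+2) \sigma_{\max}^2}\right] + Kn\delta\,.
  \label{eq:main}
\end{align}
In particular, under \eqref{eq:assumptions} and with $B(\alpha)$ exactly as in \eqref{eq:claimed},
\begin{align}
  \prob{\hat{I} \neq 1} \leq \frac{3}{4} B(\alpha) + Kn\delta \leq \max\{B(\alpha), \ 4Kn\delta\}\,.
  \label{eq:corrected}
\end{align}
\end{theorem}
\begin{proof}
The quotas are again $Kq/k$. By Lemma~\ref{lem:quota}, an arm with too few pulls forces one of the events in Lemma~\ref{lem:ratio}. See Appendix~\ref{app:shadavar}.
\end{proof}

The factor $\theta$ is never below $1/2$ and tends to $1$ as $\ell/q \to 0$. To make \eqref{eq:main} decay exponentially in $n$, one can take $\delta$ exponentially small, such as $\delta = e^{-q/8}$ for $q > 2$.

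\section{Counterexample}
\label{sec:counterexample}

The floor in \eqref{eq:corrected} cannot be deleted.

\begin{theorem}
\label{thm:counterexample}
Let $K = 2$, $\mu_1 = 1$, $\mu_2 = 0$, and $\sigma_1 = \sigma_2 = 1$. For any $n \geq 10$ and $\delta \in (0,1)$, \shadavar satisfies
\begin{align*}
  \prob{\hat{I} \neq 1} \geq \frac{1}{7} (5n)^{-r}\,, \qquad \text{where } r = \lceil 16 \ell \rceil + 1\,.
\end{align*}
\end{theorem}
\begin{proof}
There is a single stage. Consider the event
\begin{align*}
  E = \left\{Y_{1,1}, \dots, Y_{1,r} \in [-1/n, 0]\right\} \cap \left\{|Y_{2,1} - Y_{2,2}| \geq \sqrt{2}\right\}.
\end{align*}
The density of $\cN(1,1)$ exceeds $1/5$ on $[-0.1, 0]$, and a standard Gaussian lies outside $(-1,1)$ with probability above $2/7$. So $\prob{E} \geq (2/7)(5n)^{-r}$.

On $E$, we have $\hat{\sigma}_1^2(r) \leq 1/(2n^2)$. The denominator of $U_1(r)$ is at least $1/2$, and thus $U_1(r)/r < 1/n^2$. For arm $2$ and any $N \geq 2$,
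\begin{align*}
  (N-1) \hat{\sigma}_2^2(N) \geq (Y_{2,1} - Y_{2,2})^2/2 \geq 1\,,
\end{align*}
so its index stays above $1/n^2$ throughout the stage. Hence arm $1$ is pulled at most $r$ times, and $\hat{\mu}_1 \leq 0$.

Negating all rewards of arm $2$ preserves their distribution, the event $E$, and all indices. It also negates $\hat{\mu}_2$, which is almost surely nonzero. So given $E$, with probability $1/2$ we have $\hat{\mu}_2 > 0$ and arm $2$ is returned.
\end{proof}

Take $\delta = n^{-2}$ and let $n \to \infty$. Then \eqref{eq:assumptions} holds and $B(\alpha) = \exp[-(1 + o(1)) n/8]$, while the mistake probability is at least $\exp[-O(\log^2 n)]$. The same happens if the algorithm is run with $\delta/(Kn)$ in place of $\delta$.

For a concrete case, take $n = 10^5$ and $\delta = e^{-23}$, which satisfy \eqref{eq:assumptions}. Then $\alpha > 0.89$ and $B(\alpha) < e^{-11000}$, whereas $r = 369$ and the mistake probability exceeds $e^{-4900}$.

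\section{Related Work}
\label{sec:related}

The closest work is \citet{lalitha23}, and we know of no other proof or correction of their bounds. They prove a separate allocation lemma for each theorem, take two confidence bounds on each variance from \citet{laurent00}, and treat elimination by pairwise comparisons and Markov's inequality, following \citet{karnin13}. Our Lemmas~\ref{lem:quota}, \ref{lem:ratio}, and~\ref{lem:halving} replace these three parts, respectively.

Their proof for \shadavar has three gaps. First, the probability that the confidence bounds fail is left out of the final bound, which is why the statement is false. Second, a tail bound for fixed sample sizes is applied to random ones. Lemma~\ref{lem:independence} justifies this. Third, their allocation lemma yields a first-stage factor with $n/(K \log_2 K)$ where $\alpha$ has $n/K$. We reach the stated $\alpha$ by using $\theta \geq 1/2$ and the larger exponent in Lemma~\ref{lem:halving}. This is the only reason for the second case in the proof of Lemma~\ref{lem:ratio}.

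Several of our ideas have earlier sources. Greedy allocation by upper confidence bounds on variances was analyzed by \citet{carpentier15}. Both they and \citet{lalitha23} compare an under-pulled arm with an over-pulled one. Lemma~\ref{lem:quota} is a form of that argument in which the second arm is examined at a sample size fixed in advance. The independence behind Lemma~\ref{lem:independence} was used by \citet{stein45}, and for bandits by \citet{carpentier15}. Lemma~\ref{lem:halving} uses the usual binomial bound for a sample median and the classical comparison of a square with a disc \citep[see][]{chu55}. \citet{wu18} showed that some ranking-and-selection algorithms converge only sub-exponentially when their initial sample size is constant. Theorem~\ref{thm:counterexample} exhibits the same phenomenon in \shadavar.

Two recent papers pursue other goals. \citet{saha26} apply these greedy rules to estimating all means, with an analysis based on two-sided confidence intervals. \citet{balagopalan26} improve fixed-budget guarantees under heterogeneous noise with a different algorithm, obtained by a reduction from the fixed-confidence setting.

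\section{Conclusions}
\label{sec:conclusions}

One quota argument yields all three upper bounds for variance-adaptive sequential halving. The two bounds of \citet{lalitha23} for known variances hold as stated. Their bound for unknown variances holds as stated down to the level $4Kn\delta$ and can fail below it. We do not claim that this level is optimal, since Theorem~\ref{thm:counterexample} forces only a much smaller floor. Our proofs also rely on Gaussian rewards, and Lemma~\ref{lem:independence} would need a substitute for other distributions.

\appendix

\section{Proof of Theorem \ref{thm:shvar}}
\label{app:shvar}

A mistake means that one of the $m$ stages eliminates arm $1$. All three upper bounds follow by summing the next lemma over the stages.

\begin{lemma}
\label{lem:halving}
Consider a stage of either algorithm with $k$ arms, including arm $1$. For any $v > 0$,
\begin{align*}
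  \prob{1 \notin \cA_{s+1}} \leq \frac{3}{2} \exp\left[-\frac{k \Delta_{\min}^2}{2(k+2) v}\right] + \prob{\max_{i \in \cA_s} \frac{\sigma_i^2}{N_i} > v}.
\end{align*}
\end{lemma}
\begin{proof}
Condition on counts for which all $\sigma_i^2/N_i \leq v$. By Lemma~\ref{lem:independence}, the estimates are independent Gaussians, and $D = \hat{\mu}_1 - \mu_2 \sim \cN(\Delta_{\min}, v_1)$ for some $v_1 \leq v$.

Let $Z, Z' \sim \cN(0, v)$ be independent. Given $D = t > 0$, the other estimates reach $\hat{\mu}_1$ independently, each with probability at most $p = \prob{Z \geq t} \leq 1/2$. Arm $1$ is eliminated only if at least $k/2$ of them do so. This has probability at most
\begin{align*}
  \sum_{j \geq k/2} \binom{k}{j} p^j (1-p)^{k-j} \leq [4p(1-p)]^{k/2} \leq e^{-k t^2/(4v)}\,.
\end{align*}
The last step holds because a square contains its inscribed disc:
\begin{align*}
  4p(1-p) = \prob{\max\{|Z|, |Z'|\} > t} \leq \prob{Z^2 + Z'^2 > t^2} = e^{-t^2/(2v)}\,.
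\end{align*}
Averaging over $D$, we bound the probability of elimination by
\begin{align*}
  \prob{D \leq 0} + \E{e^{-k D^2/(4v)}}
  \leq \frac{1}{2} \exp\left[-\frac{\Delta_{\min}^2}{2 v_1}\right] + \exp\left[-\frac{\Delta_{\min}^2}{2 (v_1 + 2v/k)}\right].
\end{align*}
Here we used the Gaussian tail bound and the integral $\mathbb{E}[e^{-cD^2}] = (1 + 2 c v_1)^{-1/2} \exp[-c \Delta_{\min}^2/(1 + 2 c v_1)]$. Both denominators in the display are at most $2(k+2)v/k$.
\end{proof}

With quotas $\lambda_{s,i}$, inequality \eqref{eq:known} shows that every $\sigma_i^2/N_i$ is at most $v = \sum_{j \in \cA} \sigma_j^2 / n_s$. Since $k \geq 2$, we have $k/(2(k+2)) \geq 1/4$. Theorem~\ref{thm:shvar} now follows from Lemma~\ref{lem:halving}. \qed

\section{Proof of Theorem \ref{thm:shvar2}}
\label{app:shvar2}

Give every arm the quota $r = Kq/k$. It is an integer, and $kr = Kq \leq n_s$. By \eqref{eq:known}, every $\sigma_i^2/N_i$ is at most $v = \sigma_{\max}^2/r$. Lemma~\ref{lem:halving} and $k + 2 \leq K + 2$ give the first inequality.

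The exponent in $B(1)$ equals $-(b - \log 2) \Delta_{\min}^2/(4 \sigma_{\max}^2)$. So the second inequality amounts to $b - \log 2 \leq 2Kq/(K+2)$. For $K = 2$, this holds because $b \leq q + 1/2$. For $K \geq 4$, it holds because $b - \log 2 \leq q + 1/3 \leq 4q/3$. \qed

\section{Proof of Theorem \ref{thm:shadavar}}
\label{app:shadavar}

Keep the quota $r = Kq/k \geq q$ and let $v = \sigma_{\max}^2/(\theta r)$. Suppose that $\sigma_i^2/N_i > v$ for some arm $i$. Then $N_i < \theta r \leq r$, so Lemma~\ref{lem:quota} gives $j \neq i$ and $N \leq N_i$ with $U_i(N)/N \leq U_j(r)/r$. The right-hand side is finite, and thus $N > 4\ell + 1$. Moreover,
\begin{align*}
  \frac{U_i(N)}{\sigma_i^2} \leq \frac{N}{\sigma_i^2} \cdot \frac{U_j(r)}{r} \leq \frac{U_j(r)}{v r} \leq \theta \, \frac{U_j(r)}{\sigma_j^2}\,.
\end{align*}
By Lemma~\ref{lem:ratio}, this has probability at most $\delta$ for each fixed triple $(i, j, N)$. There are at most $k^2 r \leq K n_s$ triples. So the last term in Lemma~\ref{lem:halving} is at most $K n_s \delta$, and summing over the stages as in Appendix~\ref{app:shvar2} proves \eqref{eq:main}.

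\paragraph{Comparison with the stated constants.}
The rest is arithmetic. Under \eqref{eq:assumptions}, we have $q > 4 \log(Kn/\delta)$. This implies $q > 4\ell + 1$, and also $q > 8 \log(Kn) \geq 16 \log K > 11 m$. To deduce \eqref{eq:corrected} from \eqref{eq:main}, it suffices to check that
\begin{align}
  \alpha (b - \log 2) \leq \frac{2 \theta K q}{K + 2}\,.
  \label{eq:constants}
\end{align}
We may assume that $\alpha > 0$, in which case $\alpha \leq h(z)$. Let $y = 2\sqrt{\ell/(q-1)} < 1$, so that $\theta = \max\{1/2, h(y)\}$.

If $K = 2$, then $n/K - 2 \leq q - 1$ and so $z \geq y$. Hence $\alpha \leq \theta$, and \eqref{eq:constants} follows from $b - \log 2 \leq q$.

If $K \geq 4$, let $c = (7m + 4)/12$. Since $m \geq 2$ and $q > 22$,
\begin{align*}
  \frac{y^2}{z^2} \leq m \, \frac{q+1}{q-1} \leq \frac{9m}{8} \leq c^2\,,
\end{align*}
and thus $\alpha \leq h(y/c)$. Because $(\log h)'(t) = -2/(1 - t^2)$ and $c \geq 1$, the function $\max\{1/2, h(t)\}/h(t/c)$ decreases on $[0, 1/3]$ and increases on $[1/3, 1)$. Evaluating it at $t = 1/3$ gives
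\begin{align*}
  \frac{2\theta}{\alpha} \geq \frac{3c + 1}{3c - 1} = 1 + \frac{1}{m} + \frac{1}{7m}
  \geq 1 + \frac{2}{K} + \frac{1}{2q}
  \geq \left(1 + \frac{2}{K}\right)\left(1 + \frac{1}{3q}\right).
\end{align*}
Together with $b - \log 2 \leq q + 1/3$, this yields \eqref{eq:constants}. \qed

\end{document}
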